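# Minimax Rates for Conditional Variances in Nonparametric Multivariate VARCH-Models of Growing Order

Claude

*Autonomous unpublished manuscript*

**Abstract:**
We determine how well the conditional variances of a nonparametric VARCH(q,m)-model can be estimated from $T$ observations when $q\le T$ and $qm\ge\log T$. The innovations have marginal densities and bounded fourth moments. Each variance function is at most one at the origin, and the bounds on its partial derivatives add up to at most a fixed $r<1$. The minimax $L_1$-risk under the stationary distribution is then of exact order $\min(1,m/\log T)$, whatever the number of lags in this range. For $m$ up to a small power of $T$, it drops to $1/\log T$ if the components of the innovations are independent, or if they are jointly normal and $3r^2<1$.

JEL Classification Numbers: C14, C22, C32.
Keywords: VARCH-model, minimax lower bound, curse of dimensionality.

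# Chapter 1. Introduction

Cron (1995) studied the uniform consistency of a modified kernel estimator in nonparametric VARCH-models with $m$ assets and $q$ lags. With the best bandwidth, his Theorem 2 gives every rate slower than $T^{-1/(qm+2)}$. This quantity is of constant order once $qm$ reaches $\log T$, as it does for ten assets with two lags in any sample of daily data. We ask how far any estimator can improve the dependence on $q$ and $m$.

The model is

$$\eta_i(t)=\epsilon_i(t)\,h_i^{1/2}(X(t)),\qquad X(t):=\big(\eta_j^2(t-k)\big)_{1\le j\le m,\ 1\le k\le q},\tag{1.1}$$

for $i=1,\dots,m$ and $t\in\mathbb Z$, with i.i.d. innovation vectors $\epsilon(t)$. The data are $\eta(1-q),\dots,\eta(T)$. Let $\pi$ be the stationary law of $X(t)$. The minimax risk over a class $\mathcal M$ of models is

$$R_T(\mathcal M):=\inf_{\hat h}\ \sup_{\mathcal M}\ \max_i\ E\int|\hat h_i-h_i|\,d\pi .\tag{1.2}$$

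We use an integrated loss because, for $qm\ge\log T$, not even the single value $h_1(0)$ can be estimated consistently over our classes (Example 1).

The classes are defined in Section 2.1 by a quantitative form of Cron's stationarity condition and a bound on fourth moments. No sparsity, additivity or decay in the lag is assumed. For $q\le T$ and $qm\ge\log T$ we obtain the following orders, where $\theta>0$ is a constant given in Section 2.1.

| Components of $\epsilon(t)$ | Further restrictions | Order of $R_T$ |
|---|---|---|
| arbitrarily dependent | none | $\min(1,m/\log T)$ |
| independent groups of size at most $s$ | $m\le T^{\theta/4}$ | $\min(1,s/\log T)$ |
| jointly normal, any correlations | $m\le T^{\theta/4}$, $3r^2<1$ | $1/\log T$ |

Thus $T$ lags cost no more than $\log T$ lags. By contrast, $\log T$ assets with one lag rule out consistency over the class, even when the innovations are uncorrelated and have standard normal marginals. The upper bounds concern the variances only, not the covariances. They are attained by a large finite search that is not meant for practical use.

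Earlier rates for such models fix the order or impose structure. Deng, Shen and Chan (2026) obtain the classical minimax rate, up to logarithms, for univariate nonparametric GARCH-models of fixed order. Linton and Mammen (2005) use additivity, and Kurisu, Fukami and Koike (2022) use compositional structure. Hong and Linton (2020) find at best logarithmic rates for a kernel estimator with infinitely many lags, whose bandwidths discount the remote ones. The closest high-dimensional result known to us is that of Bizeul and Klartag (2025) on Euclidean Lipschitz functions of an i.i.d. log-concave design in $\mathbb R^d$. For a normal design their squared risk has order $\log d/\log T$ over a range of sample sizes, which does not vanish when $d$ is a power of $T$. Our function class is smaller, but the design is dependent, may be heavy-tailed, and is generated by the unknown functions.

Several tools are borrowed. The contraction condition is of the type studied by Doukhan and Wintenberger (2008). It is combined with martingale decompositions in Doukhan and Fan (2024) and Alquier and Doukhan (2026). That small total influence makes a function simple goes back to Friedgut (1998), and entropy bounds through polynomial approximation appear in Eskenazis, Ivanisvili and Streck (2022) and in Bizeul and Klartag (2025). Our estimator follows Yatracos (1985), and the lower bound is a variant of Assouad's method (see Tsybakov (2009)).

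Chapter 2 describes the models and constructs the least favourable innovations. Chapter 3 proves the bounds. The final chapter covers asymmetric models.

# Chapter 2. The nonparametric VARCH(q,m)-model

## 2.1 Basic assumptions

Throughout, $T\ge3$, $q\le T$ and $1\le s\le m$. Fix $r\in(0,1)$ and $K\ge3$. Choose $\theta\in(0,\frac12)$ so small that $\varrho:=rK^\theta<1$, and put $p:=1/(1-\theta)\in(1,2)$. The letters $c,C$ denote positive constants that depend only on $r,K,\theta$ and may change from line to line. We write $|u|_1$ for the sum norm of a vector and $\|\cdot\|_p$ for the $L_p$-norm.

**(B.1)** *The vectors $\epsilon(t)$ are i.i.d. Each component has a Lebesgue density, mean zero, variance one and fourth moment at most $K$.*

**(B.2)** *The components of $\epsilon(t)$ can be divided into mutually independent groups of size at most $s$.*

**(B.3)** *The functions $h_i:\mathbb R_+^{qm}\to\mathbb R_+$ are continuously differentiable and $h_i(0)\le1$. The numbers $\alpha_i(j,k):=\sup_u|\partial h_i(u)/\partial u_{jk}|$ satisfy $\sum_{j,k}\alpha_i(j,k)\le r$ for every $i$.*

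Let $\mathcal M_s$ be the class of all such models. The innovation law, the groups and the $\alpha_i(j,k)$ are unknown. For $s=m$, (B.2) is no restriction. Let $\mathcal N\subset\mathcal M_m$ consist of the models with jointly normal $\epsilon(t)$.

Cron requires the companion matrix $A$ of the $\alpha_i(j,k)$ to have spectral radius below one. Up to the choice of units, this is the same condition. Under (B.3), the vector $w_{jk}=r^{-k/q}$ satisfies $Aw\le r^{1/q}w$. Conversely, under Cron's condition $w=(I-A)^{-1}\mathbf 1$ is positive and $Aw<w$. The shift rows give $w_{j1}<\dots<w_{jq}$, so the other rows give $\sum_{j,k}\alpha_i(j,k)w_{j1}<w_{i1}$. Measuring $\eta_j^2$ in units of a large multiple of $w_{j1}$ yields (B.3) for some $r<1$.

## 2.2 Solution theory

Put $\xi_i(t):=\epsilon_i^2(t)$ and $U_i(t):=\eta_i^2(t)$. Following Cron (1995), we iterate from zero:

$$U_i^{(0)}(t):=0,\qquad U_i^{(n+1)}(t):=\xi_i(t)\,h_i(X^{(n)}(t)),\tag{2.1}$$

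where $X^{(n)}(t)$ collects the $q$ lags of $U^{(n)}(t)$. Note that $U^{(n)}(t)$ depends only on $\xi(t-(n-1)q),\dots,\xi(t)$.

**Lemma 1**
*The iterates converge to the squares of a strictly stationary solution of 1.1, and $\|U_i(t)-U_i^{(n)}(t)\|_p\le C\varrho^n$. The $L_p$-norms of $U_i^{(n)}(t)$, of $h_i(X^{(n)}(t))$ and of their limits are at most $C$.*

**Proof:**
Hölder's inequality gives $\|\xi_i\|_p\le\|\xi_i\|_1^{1-2\theta}\|\xi_i\|_2^{2\theta}\le K^\theta$. Since $\xi(t)$ is independent of the past,

$$\max_i\|U_i^{(n+1)}(t)-U_i^{(n)}(t)\|_p\le\varrho\max_j\|U_j^{(n)}(t)-U_j^{(n-1)}(t)\|_p .$$

Sum the geometric series, use (B.3), and pass to the limit in 2.1. ■

We always work with this solution.

## 2.3 Examples

The $\chi_1^2$ distribution function is uniformly continuous. We can therefore fix $\kappa\in(0,1)$ with $\sup_zE\exp(-|\xi-z|/\kappa)\le e^{-3}$ for $\xi\sim\chi^2_1$. For a vector $Y$ of $N$ independent $\chi_1^2$ variables, Markov's inequality gives

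$$P(|Y-z|_1\le\kappa N)\le e^{-2N}\qquad\text{for all }z\in\mathbb R^N.\tag{2.2}$$

**Example 1:** *Failure in the supremum norm.*
Let $\epsilon(t)\sim N(0,I_m)$ and $d:=qm\ge\log T$. Take a smooth $\psi$ with values in $[0,1]$, $\psi(0)=1$, $\psi=0$ on $[1,\infty)$ and $|\psi'|\le2$. Compare the model with all $h_i\equiv1$ to the model in which $h_1$ is replaced by

$$h_1(u)=1-\frac{r\kappa}{4}\,\psi\Big(\frac{2|u|_1}{\kappa d}\Big).$$

Both satisfy (B.3). Since $h_1\ge\frac12$, the event $h_1(X(t))\ne1$ forces the $d$ lagged squared innovations to add up to at most $\kappa d$. By 2.2 this has probability at most $T^{-2}$. When driven by the same innovations, the two samples therefore coincide with probability at least $1-2/T\ge\frac13$. So in one of the two models, any estimator misses $h_1(0)$ by at least $r\kappa/8$ with probability at least $\frac16$.

For the integrated loss we need many well separated regions, each too rare to be learned, which together carry substantial probability. Call an innovation law **$\Delta$-separated** if the following two conditions hold.

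**(S.1)** *$\epsilon_1$ is standard normal and independent of the other components.*

**(S.2)** *There are a set $J$ of $N$ pairs $(j,k)$ with $j\le m$ and $1\le k\le\min(q,1/\Delta)$, and nonempty Borel sets $B_1,\dots,B_L\subset\mathbb R^J$ at mutual $|\cdot|_1$-distance at least $3\Delta N$, such that the law $\mu$ of $(\xi_j(-k))_{(j,k)\in J}$ satisfies*

$$\max_l\mu(B_l)\le T^{-2},\qquad\sum_l\mu(B_l)\ge\tfrac14 .$$

In the next two examples $qm\ge\log T$.

**Example 2:** *The law $N(0,I_m)$ is $\Delta$-separated with $\Delta\ge c/\log T$.*
We use random ball carving, as in Charikar et al. (1998). Let $J$ consist of $N=\lceil\log T\rceil$ pairs with the smallest possible lags, and put $\Delta=\kappa/(3N)$. Take a cube of $\mu$-measure at least $0.9$. Let $z_1,z_2,\dots$ be i.i.d. uniform on a larger cube that contains its $\kappa(N+1)$-neighbourhood, and set

$$B_l:=\{u:\ |u-z_l|_1\le\kappa N,\ \ |u-z_{l'}|_1>\kappa(N+1)\text{ for all }l'<l\}.$$

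These sets are at distance at least $\kappa=3\Delta N$ from each other, and $\mu(B_l)\le T^{-2}$ by 2.2. A point of the smaller cube is covered if the first centre within distance $\kappa(N+1)$ of it lies within distance $\kappa N$. This has probability $(N/(N+1))^N\ge1/e$. Hence $E\sum_l\mu(B_l)\ge0.9/e>\frac14$, and finitely many sets from a suitable realization satisfy (S.2).

**Example 3:** *For $s\ge3$, there is a $\Delta$-separated law satisfying (B.2), with uncorrelated standard normal components and $\Delta\ge c\min(1,s/\log T)$.*
Put $\ell=\lfloor(s-1)/2\rfloor\ge s/4$ and $a_0=\lceil4e^{24}\rceil$. We first build a code by the greedy argument of Gilbert (1952). Let $\mathcal C\subset(\mathbb Z/a_0\mathbb Z)^\ell$ be maximal among the sets that are invariant under adding $(1,\dots,1)$ and whose words differ pairwise in at least $\ell/2$ places. Every word differs from some word of $\mathcal C$ in fewer than $\ell/2$ places, since otherwise its whole orbit could be added. Therefore

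$$|\mathcal C|\ge a_0^\ell\big/\big(2^\ell a_0^{\ell/2}\big)\ge e^{12\ell}.$$

Divide $\mathbb R_+$ into $a_0$ intervals $I_a$ of equal $\chi_1^2$-probability. In the interior of $I_a$ choose a compact interval $I_a^\circ$ carrying half its probability. Fix an absolute constant $\gamma\in(0,1]$ such that every $I_a^\circ$ is at distance at least $\gamma$ from $\mathbb R_+\setminus I_a$.

A group of $2\ell$ innovations is generated as follows.

1. Draw $w$ uniformly from $\mathcal C$.
2. For each $j\le\ell$, select one of $\xi_{2j-1},\xi_{2j}$ by a fair coin. Draw it from $\chi_1^2$ conditioned on $I_{w_j}^\circ$, and draw the other from $\chi_1^2$ conditioned on $I_{w_j}\setminus I_{w_j}^\circ$.
3. Take square roots and attach independent fair signs.

Each $w_j$ is uniform by invariance, so the components are standard normal. The signs make them uncorrelated. Vectors $\xi$ arising from different words are at distance at least $\gamma\ell/2$, because every place where the words differ contributes at least $\gamma$.

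Among the components $2,\dots,m$, form $\lfloor(m-1)/(2\ell)\rfloor\ge m/(6\ell)$ independent groups of this kind. Let all other components be independent standard normal. There are at least $n:=\lceil\log T/(6\ell)\rceil$ combinations of a group and a lag. Let $J$ be made up of $n$ of them with the smallest possible lags, so that $N=2\ell n$. For each $n$-tuple of words, let $B_l$ be the set of vectors that can arise from it. These sets have total mass one, and each has mass $|\mathcal C|^{-n}\le T^{-2}$. Thus (S.2) holds with $\Delta=\gamma/(12n)$.

# Chapter 3. Minimax results

## 3.1 The lower bound

**Lemma 2**
*Fix a $\Delta$-separated innovation law satisfying (B.1). The minimax risk over all infinitely differentiable $h$ satisfying (B.3) is at least $r\Delta/1024$.*

**Proof:**
Convolve the function

$$u\mapsto\min\Big\{1,\Big(\frac54-\frac{\operatorname{dist}(u,B_l)}{\Delta N}\Big)_+\Big\}$$

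with a smooth probability density supported in $\{|u|_1\le\Delta N/8\}$. The result $\psi_l$ takes values in $[0,1]$, equals one on $B_l$, and vanishes beyond distance $11\Delta N/8$ from $B_l$. Hence the $\psi_l$ have disjoint supports. Their partial derivatives are bounded by $1/(\Delta N)$. With $\delta:=r\Delta/16$ and $\sigma\in\{0,1\}^L$, the functions

$$h_1^\sigma(u):=1-\delta\sum_l\sigma_l\psi_l(u_J),\qquad h_2=\dots=h_m\equiv1$$

therefore satisfy (B.3).

Draw $\sigma$ uniformly. Given $\sigma$, let $\eta'$ be an independent copy of the process, with lag vector $X'(0)$. The average risk is $E|\hat h_1(X'(0))-h_1^\sigma(X'(0))|$. Let $n\le1/\Delta$ be the largest lag in $J$, and put $V:=(\eta'(-n),\dots,\eta'(-1))$. Let $W$ consist of the sample and of $\eta'(-q),\dots,\eta'(-n-1)$.

By (S.1), the law of $\eta(t)$ given $\sigma$ and the whole past has Kullback–Leibler divergence

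$$\tfrac12\big(h_1^\sigma-1-\log h_1^\sigma\big)\le\delta^2/2$$

from the innovation law. By convexity and the chain rule, any $k$ consecutive observations, given $\sigma$ and any earlier observations, have divergence at most $k\delta^2/2$ from $k$ independent innovations. This has two consequences.

First, $W$ comprises at most $3T$ dates and the $\sigma_l$ are independent. The mutual informations therefore satisfy

$$\sum_lI(\sigma_l;W)\le I(\sigma;W)\le3T\delta^2/2\le T/128 .$$

Second, let $P$ be the law of $(\sigma,W,V)$, and let $P_0$ be the law obtained when $V$ is replaced by $n$ innovations independent of $(\sigma,W)$. By Pinsker's inequality, their total variation distance is at most $\delta\sqrt n/2\le1/32$.

Let $\hat\sigma$ be the indicator of $\hat h_1(X'(0))<1-\delta/2$. Let $\mathcal E$ be the event that $X'(0)_J\in B_l$ and $\hat\sigma\ne\sigma_l$ for some $l$. On $\mathcal E$ the loss is at least $\delta/2$. Under $P_0$ and given $V$, the guess $\hat\sigma$ is a function of $W$. By Pinsker's inequality it differs from $\sigma_l$ with probability at least $\frac12-\sqrt{I(\sigma_l;W)/2}$. The Cauchy–Schwarz inequality and $\sum_l\mu(B_l)^2\le T^{-2}$ now give

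$$P_0(\mathcal E)\ge\sum_l\mu(B_l)\Big(\frac12-\sqrt{I(\sigma_l;W)/2}\Big)\ge\frac18-\frac1T\sqrt{\frac T{256}}\ge\frac1{16}.$$

Hence $P(\mathcal E)\ge1/32$, and the average risk is at least $\delta/64$. ■

**Theorem 1 (Lower Bound)**
*If $q\le T$ and $qm\ge\log T$, then*

$$R_T(\mathcal M_s)\ge c\min\Big(1,\frac s{\log T}\Big),\qquad R_T(\mathcal N)\ge\frac c{\log T}.$$

*Each bound already holds for one known innovation law with uncorrelated standard normal components.*

**Proof:**
Apply Lemma 2 to Example 2 for $\mathcal N$ and for $s\le2$, and to Example 3 for $s\ge3$. ■

The models used here satisfy all of Cron's assumptions (A.1)–(A.5).

## 3.2 Covering numbers

We now express all models through one array of fair coin tosses. Condition (B.3) will bound the total influence of these tosses, independently of $q$ and $m$.

**Lemma 3**
*Let $\xi$ be the vector of squared innovations of one group. There is a measurable map $Q$ on $\{-1,1\}^{\mathbb N}$ that carries the uniform law to the law of $\xi$ and has the following property. If $\omega,\omega'$ are both uniform and agree in their first $n$ places, then for all $j$*

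$$\|Q_j(\omega)-Q_j(\omega')\|_p\le Ce^{-cn/s}.$$

**Proof:**
Start from the whole space. In each step, cut every box into two boxes of equal probability by a hyperplane orthogonal to a coordinate axis, using the axes cyclically. This is possible because the marginals have no atoms. The successive halves that contain $\xi$ define a uniform sequence $\omega$.

Fix $B>0$, and intersect the $j$-th side of each box with $[-B,B]$. The average length of these intersections is halved by a cut along axis $j$ and is unchanged by other cuts. After $n$ steps it is at most $2B\,2^{-\lfloor n/s\rfloor}$. This tends to zero for every $B$, so $\xi$ is a.s. a function $Q(\omega)$.

The points $Q(\omega)$ and $Q(\omega')$ lie a.s. in the same box of step $n$. Hence

$$\|Q_j(\omega)-Q_j(\omega')\|_1\le2B\,2^{-\lfloor n/s\rfloor}+2K/B .$$

Choose $B=2^{\lfloor n/s\rfloor/2}$ and interpolate with the $L_2$-bound $2\sqrt K$. ■

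For a function $F$ of independent fair signs $\omega_a$, let $E_aF$ be its average over $\omega_a$. Put

$$D_aF:=F-E_aF,\qquad\mathcal D(F):=\sum_a\|D_aF\|_p,\qquad\chi_S:=\prod_{a\in S}\omega_a .$$

Thus $2|D_aF|$ is the absolute change in $F$ when $\omega_a$ is reversed.

**Lemma 4**
*Let $F$ depend on finitely many signs, let $\mathcal D(F)\le1$, and let $0<\delta\le1$. Then $F$ is within $C\delta$ in $L_1$ of a linear combination of at most $e^{C/\delta}$ functions $\chi_S$, each with $|S|\le\delta^{-2}$.*

**Proof:**
Put $b_a:=\|D_aF\|_p$ and discard the indices with $b_a=0$. Let $w_a:=b_a^{1-p}\ge1$ and $w(S):=\sum_{a\in S}w_a$. Let $\mathcal V$ be the span of the $\chi_S$ with $w(S)\le\delta^{-p}$. These sets satisfy $|S|\le\delta^{-2}$. Since $\exp(-x^{p-1})\le C/x$ for $x>0$, their number is at most

$$\sum_Se^{\delta^{p-1}(\delta^{-p}-w(S))}=e^{1/\delta}\prod_a\Big(1+e^{-(\delta/b_a)^{p-1}}\Big)\le\exp\Big(\frac1\delta+C\sum_a\frac{b_a}\delta\Big)\le e^{C/\delta}.$$

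Define a semigroup by $P_\tau\chi_S:=e^{-\tau w(S)}\chi_S$. Then $P_\tau$ is the expectation of $E_R:=\prod_{a\in R}E_a$, where the random set $R$ contains each $a$ independently with probability $1-e^{-\tau w_a}\le\tau w_a$. In particular $P_\tau$ is a contraction in $L_1$.

The inequality $\frac12(|x+y|^p+|x-y|^p)\le|x|^p+|y|^p$ gives $\|G\|_p^p\le\|E_aG\|_p^p+\|D_aG\|_p^p$. Starting from $G=F-E_RF$ and applying this successively for $a\in R$, we obtain $\|F-E_RF\|_p^p\le\sum_{a\in R}b_a^p$. By Jensen's inequality,

$$\|F-P_\tau F\|_p^p\le\tau\sum_aw_ab_a^p\le\tau .\tag{3.1}$$

Next let $\tau_j:=2^j\delta^p$ and $\|G\|_p\le1$. With $B:=\exp(2^{j+1}/p)$, split $G$ into $G_1=G\,1_{\{|G|>B\}}$ and $G_2=G-G_1$. Then $\|G_1\|_1\le B^{1-p}$ and $\|G_2\|_2\le B^{1-p/2}$. By Parseval's identity, $P_{\tau_j}G_2$ is within $e^{-2^j}B^{1-p/2}=B^{1-p}$ of $\mathcal V$ in $L_2$. By homogeneity, every $G$ satisfies

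$$\operatorname{dist}_{L_1}(P_{\tau_j}G,\mathcal V)\le2\exp(-2^{j+1}\theta)\,\|G\|_p .\tag{3.2}$$

Finally, $P_{\tau_j}^2=P_{\tau_{j+1}}$ gives the telescoping series

$$F=EF+(F-P_{\tau_0}F)+\sum_{j\ge0}P_{\tau_j}(F-P_{\tau_j}F).$$

By 3.1 and 3.2, the $L_1$-distance from $F$ to $\mathcal V$ is at most $\delta+2\delta\sum_j2^{j/p}\exp(-2^{j+1}\theta)\le C\delta$. ■

Take independent fair signs $\omega_{t,g,l}$ for $t\in\mathbb Z$, $g\le m$ and $l\ge1$. In every model of $\mathcal M_s$, generate the $g$-th group of $\xi(t)$ from $(\omega_{t,g,l})_l$ by Lemma 3. All models are then defined on one probability space.

**Lemma 5**
*For $0<\delta\le1$, the set of all variables $U_i(0)$, over all $i$ and all models in $\mathcal M_s$, can be covered by at most $\exp\big(e^{Cs/\delta}\log(2qm)\big)$ balls of radius $\delta$ in $L_1$.*

**Proof:**
It suffices to obtain radius $C\delta$. Lemma 3 gives $\mathcal D(\xi_i(t))\le Cs$. The two factors in 2.1 depend on disjoint sets of signs. By (B.3) and Lemma 1,

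$$\max_i\mathcal D(U_i^{(n+1)}(0))\le Cs+\varrho\max_j\mathcal D(U_j^{(n)}(0)).$$

Thus $F:=U_i^{(n)}(0)$ satisfies $\mathcal D(F)\le Cs$ for every $n$. Take $n=\lceil C\log(2/\delta)\rceil$, so that $\|U_i(0)-F\|_1\le\delta$.

Redraw all signs with $l>l_0$, and mark the resulting variables by a prime. Lemma 3 and 2.1 show that $e_k:=\max_j\|U_j^{(k)}(0)-U_j^{(k)\prime}(0)\|_p$ obeys $e_{k+1}\le Ce^{-cl_0/s}+\varrho e_k$. Hence $\|F-F'\|_1\le\delta$ for $l_0=\lceil Cs\log(2/\delta)\rceil$.

Let $\bar F$ be the average of $F$ over the signs with $l>l_0$. Then $\|F-\bar F\|_1\le\delta$ and $\mathcal D(\bar F)\le Cs$. Moreover, $\bar F$ depends only on the $nqml_0$ signs with $-nq<t\le0$ and $l\le l_0$. These signs are the same for all models.

Apply Lemma 4 to $\bar F/(Cs)$ with accuracy $\delta/(Cs)$. We obtain a polynomial within $C\delta$ of $\bar F$ that has at most $M=\lceil e^{Cs/\delta}\rceil$ terms, each of degree at most $(Cs/\delta)^2$. Its coefficients are bounded by its $L_1$-norm, hence by $C$. Rounding them to multiples of $\delta/M$ costs at most $\delta$. The number of rounded polynomials is at most

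$$\Big((nqml_0+1)^{(Cs/\delta)^2}\,CM/\delta\Big)^M,$$

and this is within the asserted bound. ■

## 3.3 The Rate of Convergence

Since $q$ may be as large as $T$, the sample need not contain nearly independent blocks. We use martingales instead.

**Lemma 6**
*For $l=1,\dots,N$, let $(d_{t,l})_{t=1}^n$ be martingale differences for a common filtration. Suppose that $|d_{t,l}|\le V_t$, where $V_t$ is adapted and $\|V_t\|_p\le v$. Then*

$$E\max_l\Big|\sum_td_{t,l}\Big|\le Cvn\Big(\frac{\log2N}n\Big)^{\theta/2}.$$

**Proof:**
Split $d_{t,l}$ according to $V_t\le B$ or $V_t>B$, and centre both parts conditionally. By the Azuma–Hoeffding inequality, the first parts contribute at most $2B\sqrt{2n\log2N}$. The second parts contribute at most $2\sum_tE\{V_t1_{\{V_t>B\}}\}\le2nv^pB^{1-p}$. Take $B=v(n/\log2N)^{1/(2p)}$. ■

**Lemma 7**
*Let $\mathcal M\subset\mathcal M_m$ and $m\le T^{\theta/4}$. Suppose that, in every model of $\mathcal M$, $\xi(t)$ is realized as a time-independent function of the $t$-th term of one common i.i.d. sequence. Suppose also that the resulting variables $U_i(0)$ can be covered by at most $\exp(mT^{1/8}\log(2qm))$ balls of radius $\delta$ in $L_1$. Then*

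$$R_T(\mathcal M)\le12\delta+CT^{-\theta/32}.$$

**Proof:**
Let $\mathcal F_t$ be the filtration of the common sequence, and fix $i$. Write $\|g\|_\pi:=\int|g|\,d\pi$ and $\|g\|_T:=T^{-1}\sum_{t=1}^T|g(X(t))|$.

*Step 1: Candidates.* Assign to each model an $m$-tuple of balls containing $U_1(0),\dots,U_m(0)$. Choose one representative model for each tuple that occurs, and let $\mathcal G$ be the set of their $i$-th variance functions. Then

$$\log(2|\mathcal G|^2)\le H:=Cm^2T^{1/8}\log T .$$

Mark the representative of the true model by a prime. We have $\|U_j(t)-U_j'(t)\|_1\le2\delta$ for all $j$ and $t$. Since $h_i(X(0))=E\{U_i(0)\mid\mathcal F_{-1}\}$, the function $g_*:=h_i'\in\mathcal G$ satisfies

$$\|h_i-g_*\|_\pi\le\|h_i(X(0))-h_i'(X'(0))\|_1+\|h_i'(X'(0))-h_i'(X(0))\|_1\le4\delta .$$

*Step 2: Selection.* Let $\Psi:=\{\operatorname{sgn}(g-\tilde g):g,\tilde g\in\mathcal G\}$, and define

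$$\Gamma(g):=\max_{\psi\in\Psi}\Big|\frac1T\sum_{t=1}^T\big(U_i(t)-g(X(t))\big)\psi(X(t))\Big| .$$

The estimator $\hat h_i$ is a minimizer of $\Gamma$ over $\mathcal G$. Taking $\psi=\operatorname{sgn}(\hat h_i-g_*)$ gives

$$\|\hat h_i-g_*\|_T\le\Gamma(\hat h_i)+\Gamma(g_*)\le2\Gamma(g_*)\le2\|g_*-h_i\|_T+2\Gamma(h_i).$$

With $\Xi:=\max_{g\in\mathcal G}\big|\|g-g_*\|_T-\|g-g_*\|_\pi\big|$, it follows that

$$E\|\hat h_i-h_i\|_\pi\le12\delta+2E\Gamma(h_i)+E\Xi .\tag{3.3}$$

The summands in $\Gamma(h_i)$ are martingale differences bounded in absolute value by

$$V_t:=\sum_j(\xi_j(t)+1)\,h_j(X(t)),\qquad\|V_t\|_p\le Cm .$$

By Lemma 6, $E\Gamma(h_i)\le Cm(H/T)^{\theta/2}$.

*Step 3: The bound on $\Xi$.* The function $\phi=|g-g_*|$ has coordinatewise Lipschitz constants with sum at most $2$. Put $S:=\sum_{t=1}^T\phi(X(t))$. Let a superscript star indicate that $\xi(\tau)$ has been replaced by an independent copy. Then

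$$d_\tau:=E\{S\mid\mathcal F_\tau\}-E\{S\mid\mathcal F_{\tau-1}\}=E\{S-S^*\mid\mathcal F_\tau\}.$$

The variables $e_j(t):=E\{|U_j(t)-U_j^*(t)|\mid\mathcal F_\tau\}$ vanish for $t<\tau$. They satisfy $e_j(\tau)\le V_\tau$ and

$$e_j(t)\le\sum_{j',k}\alpha_j(j',k)\,e_{j'}(t-k)\qquad(t>\tau).$$

Summing over $t\le T$ yields $\max_j\sum_{t\le T}e_j(t)\le V_\tau/(1-r)$. Hence $|d_\tau|\le2V_\tau/(1-r)$ for every $g$.

Take $n=\lceil C\log T\rceil$ and write

$$S-ES=\sum_{-nq<\tau\le T}d_\tau+\big(E\{S\mid\mathcal F_{-nq}\}-ES\big).$$

For $t\ge1$, $X^{(n)}(t)$ is independent of $\mathcal F_{-nq}$. Also $|\phi(X(t))-\phi(X^{(n)}(t))|\le2|X(t)-X^{(n)}(t)|_1$ for every $g$. The last bracket therefore contributes at most $Cqm\varrho^n\le1/T$ to $E\Xi$. The martingale has at most $CT\log T$ terms, so Lemma 6 gives

$$E\Xi\le Cm\,(\log T)\,(H/T)^{\theta/2}+1/T .$$

Altogether, the last two terms in 3.3 are at most $C(\log T)^2m^{3/2}T^{-7\theta/16}\le CT^{-\theta/32}$. ■

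**Theorem 2 (Minimax Rate)**
*Let $q\le T$, and suppose that $s=m$ or $m\le T^{\theta/4}$. Then $R_T(\mathcal M_s)\le C\min(1,s/\log T)$. If in addition $qm\ge\log T$, then*

$$c\min\Big(1,\frac s{\log T}\Big)\le R_T(\mathcal M_s)\le C\min\Big(1,\frac s{\log T}\Big).$$

**Proof:**
By Lemma 1, the estimator $\hat h=0$ has risk at most $C$. This settles the upper bound whenever $s/\log T$ is bounded below by a constant, and in particular when $s=m>T^{\theta/4}$. Otherwise put $\delta=8C_0s/\log T$, where $C_0$ is the constant of Lemma 5. We may assume $\delta\le1$. Then $e^{C_0s/\delta}=T^{1/8}$, and Lemmata 5 and 7 apply. The lower bound is Theorem 1. ■

## 3.4 Normal innovations

For jointly normal innovations the factor $m$ disappears, however strong the correlations are.

**Theorem 3**
*Let $q\le T$ and $m\le T^{\theta/4}$. For every $r<1$ we have $R_T(\mathcal N)\le C(\log T)^{-c}$. If $3r^2<1$, then $R_T(\mathcal N)\le C/\log T$, and this order is exact when $qm\ge\log T$.*

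**Proof:**
We need a substitute for Lemma 5. Realize all models as $\epsilon_j(t)=\langle v_j,Z(t)\rangle$, with unit vectors $v_j$ and i.i.d. $Z(t)\sim N(0,I_m)$. For $0<\delta\le1$, take $F=U_i^{(n)}(0)$ with $n=\lceil C\log(2/\delta)\rceil$, so that $\|U_i(0)-F\|_1\le\delta$.

Through 2.1, $F$ is a continuously differentiable function of the $\epsilon_j(t)$, with derivatives of polynomial growth. Put $b_{tj}:=\|\partial F/\partial\epsilon_j(t)\|_2$. Let $\beta_n$ be the maximum over $i$ of $\sum_{t,j}b_{tj}$, and let $a_n:=\max_i\|h_i(X^{(n)}(0))\|_2$. Since $\|\xi_i\|_2=\sqrt3$,

$$a_{n+1}\le1+\sqrt3\,r\,a_n,\qquad\beta_{n+1}\le2a_n+\sqrt3\,r\,\beta_n .$$

So $\|F\|_2$ and $\sum b_{tj}$ are at most a number $L\ge1$. We can always take $L=C\delta^{-C}$, and we can take $L=C$ if $3r^2<1$.

For each $t$, let $e_{tl}$ be orthonormal eigenvectors of $\sum_jb_{tj}v_jv_j^\top$, with eigenvalues $\lambda_{tl}$. Then $\sum_{t,l}\lambda_{tl}\le L$. The variables $z_{tl}:=\langle e_{tl},Z(t)\rangle$ are i.i.d. standard normal, and

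$$\frac{\partial F}{\partial z_{tl}}=\sum_j\langle v_j,e_{tl}\rangle\frac{\partial F}{\partial\epsilon_j(t)} .$$

Derivatives with $b_{tj}=0$ or $\lambda_{tl}=0$ vanish a.s., and we omit those indices. For fixed $t$, the vectors $\big(\sqrt{b_{tj}/\lambda_{tl}}\,\langle v_j,e_{tl}\rangle\big)_j$ are orthonormal. Bessel's inequality gives

$$\sum_{t,l}\frac1{\lambda_{tl}}\Big\|\frac{\partial F}{\partial z_{tl}}\Big\|_2^2\le\sum_{t,j}\frac1{b_{tj}}\Big\|\frac{\partial F}{\partial\epsilon_j(t)}\Big\|_2^2\le L .$$

Expand $F=\sum_\nu F_\nu H_\nu(z)$ in normalized Hermite polynomials. The left side equals $\sum_\nu w(\nu)F_\nu^2$, where $w(\nu):=\sum\nu_{tl}/\lambda_{tl}$. Keeping only the terms with $w(\nu)\le L/\delta^2$ therefore costs at most $\delta$ in $L_2$. These terms have degree at most $D:=\lceil(L/\delta)^2\rceil$. Since $(1-e^{-x})^{-1}\le1+1/x$, their number is at most

$$\sum_\nu e^{\delta(L/\delta^2-w(\nu))}=e^{L/\delta}\prod_{t,l}\big(1-e^{-\delta/\lambda_{tl}}\big)^{-1}\le e^{2L/\delta}.$$

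It remains to discretize. Each term has a coefficient bounded by $L$ and at most $D$ factors of the form $H_k(\langle e,Z(t)\rangle)$. We have $|H_k(x)|\le(|x|+k)^k$ and $H_k'=\sqrt k\,H_{k-1}$. By the mean value theorem and normal moment bounds, moving each unit vector $e$ by at most $\zeta\le1$ changes the product by at most $\zeta(CD)^{CD}$ in $L_1$.

Choose $\zeta=\exp(-C(L/\delta)^3)$ and move each $e$ to a fixed $\zeta$-net of the unit sphere, which needs at most $(3/\zeta)^m$ points. Round the coefficients to multiples of $\delta e^{-2L/\delta}$. Each operation costs at most $\delta$. A factor is now specified by one of $nq$ dates, one of $D$ degrees and one net point. Hence the variables $U_i(0)$ are covered by at most $\exp\big(m\,e^{CL/\delta}\log(2q)\big)$ balls of radius $4\delta$.

Lemma 7 applies once $CL/\delta\le\frac18\log T$. This permits $\delta=C(\log T)^{-c}$ in general, and $\delta=C/\log T$ if $3r^2<1$. If this $\delta$ exceeds one, use $\hat h=0$. The lower bound is Theorem 1. ■

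We do not know the exact order of $R_T(\mathcal N)$ when $3r^2\ge1$ and $m$ grows.

# Chapter 4. Asymmetric Models

Cron (1995) also lets the variances depend on the signs of the lagged values. Redefine

$$\xi_i(t):=\epsilon_i(t)|\epsilon_i(t)|,\qquad U_i(t):=\eta_i(t)|\eta_i(t)|,$$

and let $X(t)$ collect the lags of these signed squares. His asymmetric model again reads $U_i(t)=\xi_i(t)h_i(X(t))$, and the inequality in his assumption (A.3\*) says that $h_i$ is Lipschitz in each coordinate. Accordingly we replace (B.3) by

**(B.3\*)** *The functions $h_i:\mathbb R^{qm}\to\mathbb R_+$ satisfy $h_i(0)\le1$ and*

$$|h_i(u)-h_i(v)|\le\sum_{j,k}\alpha_i(j,k)\,|u_{jk}-v_{jk}|,\qquad\sum_{j,k}\alpha_i(j,k)\le r .$$

Theorem 2 holds unchanged for this larger class. For the lower bound, the class contains the models of Lemma 2, and the proof of that lemma already lets the estimator see all signs. For the upper bound, Lemmata 1 and 3–7 use (B.3) only through the properties listed in (B.3\*), and Lemma 3 does not need $\xi\ge0$. In the proof of Lemma 7, one writes $|U_i(t)|$ for $U_i(t)$ in $\Gamma$ and $|\xi_j(t)|$ for $\xi_j(t)$ in $V_t$, and uses $h_i(X(0))=E\{|U_i(0)|\mid\mathcal F_{-1}\}$ in Step 1. Asymmetric reactions therefore leave the order of the minimax risk unchanged.

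# Bibliography

[1] Alquier, P. and Doukhan, P. (2026). Empirical concentration for chains with infinite memory. arXiv:2610.32265.

[2] Bizeul, P. and Klartag, B. (2025). Entropy and Learning of Lipschitz Functions under Log-Concave Measures. arXiv:2509.10355.

[3] Charikar, M., Chekuri, C., Goel, A., Guha, S. and Plotkin, S. (1998). Approximating a finite metric by a small number of tree metrics. *Proceedings of the 39th Symposium on Foundations of Computer Science*, 379–388.

[4] Cron, A. (1995). Uniform Consistency of Modified Kernel Estimators in Nonparametric Multivariate VARCH-Models. Discussion Paper No. B-318, University of Bonn.

[5] Deng, R., Shen, G. and Chan, N.H. (2026). Nonparametric GARCH: An Iterated Neural Estimator. arXiv:2611.04157.

[6] Doukhan, P. and Fan, X. (2024). Deviation inequalities for contractive infinite memory processes. arXiv:2408.11719.

[7] Doukhan, P. and Wintenberger, O. (2008). Weakly dependent chains with infinite memory. *Stochastic Processes and their Applications*, **118**, 1997–2013.

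[8] Eskenazis, A., Ivanisvili, P. and Streck, L. (2022). Low-degree learning and the metric entropy of polynomials. arXiv:2203.09659.

[9] Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, **18**, 27–35.

[10] Gilbert, E.N. (1952). A comparison of signalling alphabets. *Bell System Technical Journal*, **31**, 504–522.

[11] Hong, S.Y. and Linton, O. (2020). Nonparametric estimation of infinite order regression and its application to the risk-return tradeoff. *Journal of Econometrics*, **219**, 389–424.

[12] Kurisu, D., Fukami, R. and Koike, Y. (2022). Adaptive deep learning for nonlinear time series models. arXiv:2207.02546.

[13] Linton, O. and Mammen, E. (2005). Estimating semiparametric ARCH(∞) models by kernel smoothing methods. *Econometrica*, **73**, 771–836.

[14] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

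[15] Yatracos, Y.G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *The Annals of Statistics*, **13**, 768–774.
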